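\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\np}{\nabla^{\perp}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A threshold at one third]{A threshold at one third for stability and turnpikes of two-dimensional Navier--Stokes flows with time-independent forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

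\begin{abstract}
The known turnpike theorem for the Navier--Stokes equations with time-independent controls uses a smallness condition to make the stationary state stable. We ask in which norms an arbitrary stationary state can be approximated by stable ones. We work in a bounded, simply connected planar domain of class $C^2$, with no-slip walls, any fixed viscosity, and distributed forces of unrestricted size. If distance is measured by the $C^\alpha$ norm of the stream function, the answer changes at $\alpha=1/3$. For $\alpha\le1/3$, both stable and unstable states are dense. For $\alpha>1/3$, and also in the $L^2$ norm of the velocity, both sets are open, so neither is dense. For suitable targets and small control weights, this gives stable turnpikes $C^{1/3}$-close to any flow. It also gives targets that no stable state tracks well in $L^2$.
\end{abstract}

\maketitle

\section{Introduction}

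This article concerns the incompressible Navier--Stokes equations in a planar domain, driven by a force that does not depend on time. If the force minimizes a tracking cost over a long time interval, one expects it to be close to an optimal force of the stationary problem. Zamorano \cite[Section 5]{Z} proved this turnpike property for forces in a small ball, following Porretta and Zuazua \cite{PZ}. The smallness serves to make the stationary state exponentially stable. Recent results of the same type for shape optimization also assume a small force \cite{HKS}.

Without smallness, the stationary optimum may be unstable. But every regular solenoidal field vanishing on the boundary is a stationary state for some force, so one can try to replace the optimum by a stable neighbour. We ask in which norms such a neighbour always exists.

The answer is a sharp threshold. Let $\Om$ be bounded, simply connected and of class $C^2$, fix any viscosity, and allow forces of any size acting in all of $\Om$. We measure a flow by the $C^\alpha$ norm of its stream function. Theorem \ref{dense} shows that every flow is a limit in $C^{1/3}$ of unstable stationary states, and also of stable ones. The stable ones can be chosen to attract any ball of initial data fixed in advance. Theorem \ref{open} shows that stability and instability both survive perturbations that are small in $C^\alpha$ for some $\alpha>1/3$, however large their energy. They also survive perturbations of small energy, however large their vorticity. Thus stable states are dense exactly when $\alpha\le1/3$, and they are not dense in $L^2$. Theorem \ref{turnpike} gives the consequences for the optimal control problem of \cite{Z}.

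The exponent comes from a cubic interaction. A stream function of amplitude $\ep$ and frequency $N$ acts on large-scale disturbances through terms of formal size $N\ep^2$, $N\ep^3$, and so on. For a stationary flow the first term cancels. The second does not, and it is of order one when $\ep=N^{-1/3}$. We use the cubic term to change the spectrum, and the cancellation to show that smoother perturbations cannot do so.

The cubic term is an instance of the anisotropic kinetic alpha effect, found by formal expansion by Frisch, She and Sulem \cite{FSS} as a source of instability. Eddy viscosity \cite{DF}, justified for cellular flows by Novikov \cite{N}, belongs to a different regime, in which the stream function has amplitude of order one. Stabilization of a given state is usually obtained by feedback \cite{B}. Cyranka, Mucha, Titi and Zgliczy\'nski \cite{CMTZ} obtain stability from forces that oscillate rapidly in time. We know of no earlier result that identifies the norms in which stable stationary states are dense.

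Our corrector is smoothed in the manner of Zhikov and Pastukhova \cite{ZP}. Above the threshold we use the paracontrolled method of Gubinelli, Imkeller and Perkowski \cite{GIP}, in the stationary form of Allez and Chouk \cite{AC}. The corresponding regularity $-2/3$ of the velocity is known from scalar equations with singular drift \cite{CC}, where a resonant product must be supplied as additional data. Here that product is a continuous function of the flow, by the identity \eqref{null}.

The paper is organized as follows. Section 2 fixes the setting. Section 3 studies oscillating stationary flows. Section 4 proves density, Section 5 proves openness, and Section 6 treats the turnpike problem.

\section{Mathematical Setting}

\subsection{Stationary states}

Let $\Om\subset\R^2$ be as above. We use the spaces $\cV\subset V\subset H\subset V'$ of \cite{T}, where $\cV$ consists of the smooth, compactly supported solenoidal fields. The $L^2$ norm is $\|\cdot\|$, the $L^p$ norm is $\|\cdot\|_p$, and $\|w\|_V=\|\nabla w\|$. The Stokes operator $A$ has domain $D(A)=H^2(\Om)^2\cap V$. We write
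\[
\np=(-\pa_2,\pa_1),\qquad \curl=\np\cdot\,,\qquad v\odot w=v\otimes w+w\otimes v.
\]
Gradients and divergences of vector and matrix fields are taken row by row. With $\langle B(w),\varphi\rangle=-\int_\Om w\otimes w:\nabla\varphi$, the state equation is
\begin{equation}\label{ns}
y_t+\mu Ay+B(y)=u,\qquad y(0)=y_0\in H,\qquad u\in H.
\end{equation}
Its stationary states lie in $D(A)$. Conversely, each $\bar y\in D(A)$ is stationary for the force $\cF(\bar y)=\mu A\bar y+B(\bar y)$. We call $\bar y$ \emph{stable} if all eigenvalues of the Oseen operator $\mu A+B'(\bar y)$ have positive real part, and \emph{unstable} if one has negative real part.

Each $y\in D(A)$ equals $\np\psi$ for a unique $\psi\in H^2_0(\Om)\cap H^3(\Om)$. Extending $\psi$ by zero, we set
\[
|y|_\alpha=\|\psi\|_{C^\alpha(\R^2)},\qquad 0<\alpha<1.
\]
The substitution $y(t)=\mu\tilde y(\mu t)$, $u=\mu^2\tilde u$ reduces all our statements to $\mu=1$, which we assume in the proofs.

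\subsection{Equations with a drift}

A \emph{drift} is any $\beta\in L^\infty(\Om)^2$, not necessarily solenoidal. Put
\[
\langle K_\beta w,\varphi\rangle=-\int_\Om(\beta\odot w):\nabla\varphi,\qquad L_\beta=A+K_\beta,
\]
and consider
\begin{equation}\label{E}
w_t+L_\beta w+B(w)=0.
\end{equation}
For $\beta=\bar y$ this is the equation of $y-\bar y$ under the force $\cF(\bar y)$. Stable and unstable drifts are defined through the eigenvalues of $L_\beta$, which is sectorial with compact resolvent. We shall use
\[
\|K_\beta w\|_{V'}\le 2\|\beta\|_\infty\|w\|,\qquad \|K_\beta w\|_{V'}\le 2\|\beta\|_4\|w\|_4,\qquad \|w\|_4^2\le C\|w\|\|w\|_V.
\]

As for \eqref{ns}, the equation \eqref{E} is globally well posed in $H$. Energy estimates on $[0,T]$ give
\[
\sup\|w\|^2+\int_0^T\|w\|_V^2\,dt\le C_T\|w(0)\|^2,\qquad \|w(T)-e^{-TL_\beta}w(0)\|\le C_T\|w(0)\|^2.
\]
Hence $\beta$ is stable if and only if there are $T,\rho>0$ such that
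\begin{equation}\label{half}
\|w(T)\|\le\tfrac12\|w(0)\|\quad\text{whenever }\|w(0)\|\le\rho.
\end{equation}
We say that $\beta$ \emph{attracts} a bounded set $\cB\subset H$ if $\beta$ is stable and the solutions of \eqref{E} starting in $\cB$ tend to zero uniformly. By \eqref{half}, the convergence is then exponential. The zero drift attracts every bounded set.

\begin{lem}\label{robust}
Let $\beta$ attract $\cB$. There are $T,\rho,\eta>0$ with the following property. Suppose that $W\in C([0,T];H)\cap L^2(0,T;V)$ satisfies
\begin{equation}\label{pert}
W_t+L_\beta W+B(W)=r_1+r_2,\qquad \|r_1\|_{V'}\le(1+\|W\|)(\eta\|W\|_V+h(t)),
\end{equation}
and put $s=\|h\|_{L^2(0,T)}+\|r_2\|_{L^1(0,T;H)}$.
\begin{enumerate}
\item If $s=0$ and $\|W(0)\|\le\rho$, then $\|W(T)\|\le\frac14\|W(0)\|$.
\item If $s\le\eta$ and $\dist(W(0),\cB)<\eta$, then $\|W(T)\|\le\rho/8$.
\end{enumerate}
In particular, every drift close enough to $\beta$ in $L^4$ attracts the $\eta$-neighbourhood of $\cB$.
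\end{lem}

\begin{proof}
Choose $\rho$, and then $T$, so that solutions of \eqref{E} satisfy $\|w(T)\|\le\frac18\|w(0)\|$ if $\|w(0)\|\le\rho$, and $\|w(T)\|\le\rho/16$ if $w(0)\in\cB$. Let $w$ be one of these solutions and put $Z=W-w$. For small $\eta$, and as long as $\|Z\|\le1$, the energy estimate gives
\[
\frac{d}{dt}\|Z\|^2\le C(1+\|w\|_V^2)\|Z\|^2+C\eta^2\|w\|_V^2+Ch^2+2\|r_2\|\|Z\|.
\]
By Gronwall's lemma and continuity,
\[
\sup_{[0,T]}\|Z\|\le C(\|Z(0)\|+\eta\|w(0)\|+s),
\]
provided the right-hand side is less than one. For small $\eta$ this proves (1), with $w(0)=W(0)$, and (2), with $w(0)\in\cB$. For a nearby drift $\beta'$, take $r_1=K_{\beta-\beta'}W$.
\end{proof}

\begin{lem}\label{rouche}
Let $S_n(\lambda)$ and $S(\lambda)$ be bounded operators, analytic near a closed disc, with $S_n\to S$ in norm uniformly on the disc. Suppose that $S$ is invertible on the boundary circle but not at the centre. Then, for large $n$, $S_n$ is not invertible at some point of the disc.
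\end{lem}

\begin{proof}
The inverses $S_n^{-1}$ are uniformly bounded on the circle for large $n$. If they existed on the whole disc along a subsequence, the maximum principle would bound them at the centre. Then $S$ would be invertible there.
\end{proof}

Applying this to $L_\beta-\lambda:V\to V'$, we see that the unstable drifts also form an open set for the $L^4$ norm.

\section{Oscillating stationary flows}

In this section we show that a suitable oscillation added to a stationary state acts as a prescribed drift.

\subsection{The cell problem}

Trigonometric polynomials in $\theta\in\R^2$ are $2\pi$-periodic, and $\av$ denotes their mean. Let
\[
\Psi(\theta)=\sum_{l=1}^3\sin(k_l\cdot\theta),\qquad k_1=(1,0),\quad k_2=(0,2),\quad k_3=(-1,-2),
\]
and $U=\np\Psi$. Given $e\in\R^2$, put $X_0=e$. For $j=1,2,3$ let $X_j=\np\Phi_j$, where $\Phi_j$ is the mean-zero solution of
\begin{equation}\label{cell}
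\Delta^2\Phi_j=\curl\Div(U\odot X_{j-1})=U\cdot\nabla\curl X_{j-1}+X_{j-1}\cdot\nabla\Delta\Psi.
\end{equation}
These trigonometric polynomials are linear in $e$. We write $\Phi_j^m$, $X_j^m$ when $e$ is the $m$-th basis vector.

\begin{lem}\label{alpha}
We have $\av(U\odot X_0)=\av(U\odot X_1)=0$. Up to a multiple of the identity matrix,
\[
\av(U\odot X_2)=d\odot e,\qquad d=-\tfrac3{25}(1,2).
\]
\end{lem}

\begin{proof}
Write $s_l=\sin(k_l\cdot\theta)$, $c_l=\cos(k_l\cdot\theta)$ and $k_l^*=k_l/|k_l|^2$. Then $U=\sum k_l^\perp c_l$ and $X_1=\sum(e\cdot k_l^*)k_l^\perp s_l$, so the first two means vanish. Next,
\[
\Delta^2\Phi_2=\sum_{i\ne j}(k_i^\perp\cdot k_j)(|k_i|^2-|k_j|^2)(e\cdot k_j^*)\,c_is_j.
\]
If $\{i,j,l\}=\{1,2,3\}$, then $2c_is_j=-s_l+\sin((k_j-k_i)\cdot\theta)$, and the last mode is orthogonal to $s_1,s_2,s_3$. Also $k_i^\perp\cdot k_j=2$ when $(i,j,l)$ is cyclic. The coefficient of $s_l$ in $\Phi_2$ is therefore
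\[
g_l=|k_l|^{-4}(|k_j|^2-|k_i|^2)\,e\cdot(k_i^*+k_j^*),\qquad (i,j,l)\text{ cyclic}.
\]
Explicitly, $g_1=g_2=(e_2-2e_1)/10$ and $g_3=3(2e_1+e_2)/50$. The matrix $\Gamma=\av(U\odot X_2)=\sum g_l\,k_l^\perp\otimes k_l^\perp$ satisfies
\[
\Gamma_{11}-\Gamma_{22}=3(g_1+g_3)=2(d_1e_1-d_2e_2),\qquad \Gamma_{12}=-2g_3=d_1e_2+d_2e_1.
\]
So $\Gamma$ and $d\odot e$ have the same trace-free part.
\end{proof}

Rotating the vectors $k_l$ by a right angle gives a second profile, with $d^\perp$ in place of $d$. Everything below applies to both profiles.

\begin{lem}\label{flux}
Let $Q$ be a matrix trigonometric polynomial with $\curl\Div Q=0$. For $F\in H^1_0(\Om)$ and $\varphi\in V$,
\[
\Big|\int_\Om F\,(Q(Nx)-\av Q):\nabla\varphi\Big|\le CN^{-1}\|Q\|_\infty\|\nabla F\|\|\varphi\|_V,
\]
where $C$ depends only on the degree of $Q$.
\end{lem}

\begin{proof}
Write $\Div Q=\nabla\pi$ with $\av\pi=0$. The rows of $Q-\av Q-\pi I$ are solenoidal with mean zero, hence of the form $\np G_i$. Since $I:\nabla\varphi=0$, the integral equals $-N^{-1}\sum_i\int G_i(Nx)\,\np F\cdot\nabla\varphi^i$.
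\end{proof}

\subsection{The corrector}

Fix a drift $\beta$ and $a\in C_c^\infty(\Om)$. For large $N$ put
\begin{equation}\label{vN}
\ep=N^{-1/3},\qquad v_N=\np\big(\ep\,a(x)\Psi(Nx)\big),\qquad \beta_*=\beta+a^3d.
\end{equation}
Thus $v_N=\ep^{-2}aU(Nx)+O(\ep)$ uniformly. In the rest of this section, constants may depend on $\beta$ and $a$ but not on $N$.

Let $\Pi$ be the spectral projection of $A$ onto the eigenvalues at most $N^2$. For $W\in V'$ define
\[
F_j^m=a^j(\Pi W)^m,\qquad MW=W+\np\Big(N^{-1}\sum_{j=1}^3\sum_{m=1}^2\ep^jF_j^m\,\Phi_j^m(Nx)\Big).
\]

\begin{lem}\label{conj}
The operator $M-I$ maps $V'$ into $V$, and
\begin{gather}
\|MW-W\|_{V'}\le C\ep\|W\|_{V'},\qquad \|MW-W\|\le C\ep\|W\|,\label{m1}\\
\|MW-W\|_4\le C\ep\|W\|^{1/2}\|W\|_V^{1/2},\label{m2}\\
\|L_{\beta+v_N}MW-L_{\beta_*}W\|_{V'}\le C\ep\|W\|_V.\label{m3}
\end{gather}
\end{lem}

\begin{proof}
The projection satisfies
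\begin{gather*}
\|\Pi W\|\le N\|W\|_{V'},\qquad \|\Pi W\|_V\le N\|W\|,\\
\|\Pi W\|_{H^2}\le CN\|W\|_V,\qquad \|W-\Pi W\|\le N^{-1}\|W\|_V.
\end{gather*}
The $V'$ norm of $MW-W$ is bounded by the $L^2$ norm of its stream function, which gives the first estimate in \eqref{m1}. Moreover,
\[
MW-W=\sum\ep^jF_j^mX_j^m(Nx)+N^{-1}\sum\ep^j\Phi_j^m(Nx)\np F_j^m.
\]
This gives the second estimate. It also gives \eqref{m2}, because $\|\nabla\Pi W\|_4\le CN\|W\|^{1/2}\|W\|_V^{1/2}$.

Recall that $N=\ep^{-3}$. Up to errors of $L^2$ norm at most $C\ep\|W\|_V$, we have
\begin{align*}
\nabla(MW-W)&=\sum_{j,m}\ep^{j-3}F_j^m(\nabla X_j^m)(Nx),\\
v_N\odot MW&=\sum_{j,m}\ep^{j-3}F_j^m(U\odot X_{j-1}^m)(Nx),
\end{align*}
where $1\le j\le3$. In the second line, replacing $W$ by $\Pi W$ costs $C\ep^{-2}N^{-1}\|W\|_V$, and the omitted term containing $X_3^m$ is of order $\ep$. Put $Q_j^m=\nabla X_j^m-U\odot X_{j-1}^m$. Then
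\[
\langle L_{v_N}MW-AW,\varphi\rangle=\sum_{j,m}\ep^{j-3}\int_\Om F_j^mQ_j^m(Nx):\nabla\varphi+O(\ep\|W\|_V\|\varphi\|_V).
\]
By \eqref{cell}, Lemma \ref{flux} applies to each $Q_j^m$. Replacing it by its mean costs $C\ep^j\|W\|_V\|\varphi\|_V$. By Lemma \ref{alpha}, the means contribute $\langle K_{a^3d}\Pi W,\varphi\rangle$. Finally, $K_{a^3d}(W-\Pi W)$ and $K_\beta(MW-W)$ are $O(\ep\|W\|_V)$ in $V'$. This proves \eqref{m3}.
\end{proof}

For large $N$, the operator $M$ is invertible on $V'$ and on $H$, with $M^{-1}=I+O(\ep)$ on both. It is invertible on $V$ as well, since $M^{-1}=I-(M-I)M^{-1}$.

Suppose that $w_t+L_{\beta+v_N}w+B(w)=g$, and put $W=M^{-1}w$. We apply $M^{-1}$ to the equation and use Lemma \ref{conj}, together with $\|B(W)\|_{V'}\le C\|W\|\|W\|_V$. The result is
\begin{equation}\label{W}
W_t+L_{\beta_*}W+B(W)=M^{-1}g+r,\qquad \|r\|_{V'}\le C\ep(1+\|W\|)\|W\|_V.
\end{equation}

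\subsection{The initial layer}

A given initial velocity does not contain the oscillation $v_N$, whose energy is large. The next lemma describes how the force builds it up. Let $h_N(t)=N^{2/3}e^{-N^2t/2}$, so that
\[
\|h_N\|_{L^2(0,\infty)}=\ep,\qquad N^{2/3}\|h_N\|_{L^1(0,\infty)}=2\ep^2.
\]

\begin{lem}\label{layer}
There is a smooth $\ell(t)\in\cV$ with $\ell(0)=-v_N$, $\|\ell(t)\|_\infty\le Ch_N(t)$, and
\[
\ell_t+L_{\beta+v_N}\ell+B(\ell)=f_1+f_2,\qquad \|f_1\|_{V'}\le Ch_N,\qquad \|f_2\|\le CN^{2/3}h_N.
\]
\end{lem}

\begin{proof}
We define mean-zero profiles $\Xi_j(\tau,\theta)$ and $Y_j=\np_\theta\Xi_j$. Let $\Xi_1=-e^{\tau\Delta}\Psi$ and $S_1=0$. For $j=2,3$ let
\[
S_j=U\odot Y_{j-1}+\sum_{i=1}^{j-1}Y_i\otimes Y_{j-i},\qquad (\pa_\tau-\Delta)\Delta\Xi_j=-\curl\Div S_j,\qquad \Xi_j(0)=0.
\]
These are trigonometric polynomials of fixed degree. Their coefficients, and the $\tau$-derivatives of the coefficients, are $O(e^{-\tau/2})$. Set
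\[
\ell=\np\sum_{j=1}^3\ep^ja^j\,\Xi_j(N^2t,Nx).
\]
Let $E$ be the constant matrix with $E:\nabla\varphi=-\curl\varphi$, and put $Q_j=\pa_\tau\Xi_j\,E+\nabla Y_j-S_j$. Then $\curl\Div Q_j=0$ and $\av Q_j=-\av S_j$. Since $N\ep=N^2\ep^4=N^{2/3}$, expansion gives
\[
\langle\ell_t+L_{\beta+v_N}\ell+B(\ell),\varphi\rangle=N^2\sum_{j=1}^3\ep^j\int_\Om a^jQ_j(N^2t,Nx):\nabla\varphi+O(h_N\|\varphi\|_V).
\]
By Lemma \ref{flux}, the oscillating parts of the $Q_j$ contribute $O(h_N\|\varphi\|_V)$. The means contribute the Leray projection $f_2$ of $N^2\sum_{j=2}^3\ep^j\Div(a^j\av S_j)$, which satisfies the stated bound.
\end{proof}

\begin{prop}\label{replace}
With the notation \eqref{vN}, the following hold for all large $N$.
\begin{enumerate}
\item If $\beta_*$ attracts $\cB$, then $\beta+v_N$ attracts $\cB-v_N$.
\item If $\beta_*$ is unstable, then so is $\beta+v_N$.
\end{enumerate}
\end{prop}

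\begin{proof}
Take $T,\rho,\eta$ from Lemma \ref{robust} for $\beta_*$ and $\cB$. Let $w$ solve \eqref{E} with drift $\beta+v_N$.

If $\|w(0)\|\le\rho/2$, we apply Lemma \ref{robust}(1) to \eqref{W} with $g=0$. This gives $\|w(T)\|\le\frac12\|w(0)\|$ for large $N$. Hence $\beta+v_N$ is stable and attracts the ball of radius $\rho/2$.

If $w(0)=w_0-v_N$ with $w_0\in\cB$, put $w'=w-\ell$. Then $w'(0)=w_0$ and
\[
w'_t+L_{\beta+v_N}w'+B(w')=-f_1-K_\ell w'-f_2.
\]
By \eqref{W} and Lemma \ref{layer}, $W=M^{-1}w'$ satisfies \eqref{pert} with $h=Ch_N$ and $r_2=-M^{-1}f_2$. Both $s$ and $\|W(0)-w_0\|$ are $O(\ep)$. Lemma \ref{robust}(2) yields $\|w(T)\|\le\rho/4+\|\ell(T)\|\le\rho/2$ for large $N$. This proves (1).

By \eqref{m1} and \eqref{m3}, the operators $(L_{\beta+v_N}-\lambda)M:V\to V'$ converge in norm to $L_{\beta_*}-\lambda$, locally uniformly in $\lambda$. So (2) follows from Lemma \ref{rouche}.
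\end{proof}

\section{Density of stable and unstable states up to the exponent $1/3$}

We first need an unstable drift in the given domain.

\begin{lem}\label{unst}
There are a drift $\beta$ and a nonzero $W\in V$ with $L_\beta W=-W$.
\end{lem}

\begin{proof}
Fix an open disc $O$ with $\overline O\subset\Om$. For a symmetric matrix field $\Sigma\in C_c^\infty(O)$, let $W_\Sigma\in V$ solve
\[
\langle(A+1)W_\Sigma,\varphi\rangle=\int_\Om\Sigma:\nabla\varphi\qquad(\varphi\in V).
\]
It is smooth in $\Om$.

For each $x\in\overline O$, the map $\Sigma\mapsto W_\Sigma(x)$ is onto $\R^2$. Indeed, $e\cdot W_\Sigma(x)=\int\Sigma:\nabla G$, where $G$ is the Green function of $A+1$ for the point force $e\delta_x$. If this vanished for all $\Sigma$, then $G$ would be a rigid motion in $O$. For $e\neq0$ this contradicts its logarithmic singularity at $x$.

By compactness, one finite-dimensional space of fields $\Sigma$ gives surjectivity at all $x\in\overline O$. By the parametric form of Sard's theorem, it contains a $\Sigma$ such that $0$ is a regular value of $W=W_\Sigma$ in $O$. In particular $W\not\equiv0$, and $W$ has finitely many zeros $x_i$ in the support of $\Sigma$, all nondegenerate.

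Choose $\phi\in C_c^\infty(O)$, supported near these zeros and away from all others, with $(\np\otimes\np\phi)(x_i)=\Sigma(x_i)$. The matrix $\np\otimes\np\phi$ is symmetric and divergence free, so subtracting it from $\Sigma$ does not change $W$. We may thus assume that $|\Sigma|\le C|W|$.

Let $\Sigma^\circ$ be the trace-free part of $\Sigma$. Put $\beta=\Sigma^\circ W/|W|^2$ where $W\ne0$, and $\beta=0$ elsewhere. Then $\beta$ is bounded. The symmetric trace-free matrices $\beta\odot W-(\beta\cdot W)I$ and $\Sigma^\circ$ agree on the vector $W$, so they are equal. Hence $K_\beta W=-(A+1)W$.
\end{proof}

\begin{thm}\label{dense}
Let $\mu>0$, $z\in D(A)$ and $\sigma,R>0$.
\begin{enumerate}
\item There is a stable $\bar y\in\cV$ with $|\bar y-z|_{1/3}<\sigma$. It can be chosen so that, for some $C,\gamma>0$, the solutions of \eqref{ns} with $u=\cF(\bar y)$ and $\|y_0\|\le R$ satisfy
\[
\|y(t)-\bar y\|\le Ce^{-\gamma t},\qquad t\ge0.
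\]
\item There is an unstable $\bar y\in\cV$ with $|\bar y-z|_{1/3}<\sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $H^2_0(\Om)$ embeds in $C^{1/3}$, we may assume that $z\in\cV$. Cubes of functions in $C_c^\infty(\Om)$ are dense in $L^4$. So the drifts
\[
z+a^3d+(a')^3d^\perp,\qquad a,a'\in C_c^\infty(\Om),
\]
are dense in $L^4(\Om)^2$.

For (1), let $\cB=\{y_0-z:\|y_0\|\le R\}$. By Lemma \ref{robust}, we can fix $a,a'$ so that the above drift, being close to zero, attracts $\cB$. Given $n$, write $a^3d$ as the sum of $n$ copies of $(n^{-1/3}a)^3d$, and do the same for $(a')^3d^\perp$.

Using Proposition \ref{replace}(1), we replace these $2n$ terms one at a time by oscillations $v_{N_i}=\np\psi_i$. At each step $\beta$ is the sum of all the other terms currently present, and we choose $N_i\ge2N_{i-1}$ large enough. At the end, $\bar y=z+\sum_iv_{N_i}\in\cV$ attracts
\[
\cB-\sum_iv_{N_i}=\{y_0-\bar y:\|y_0\|\le R\}.
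\]
With $C$ depending only on $a$ and $a'$, we have
\[
|\psi_i(x)-\psi_i(x')|\le Cn^{-1/3}N_i^{-1/3}\min(1,N_i|x-x'|).
\]
Sum separately over $N_i\le|x-x'|^{-1}$ and over $N_i>|x-x'|^{-1}$. Both sums are dominated by geometric series, and we obtain $|\bar y-z|_{1/3}\le Cn^{-1/3}$. It remains to take $n$ large.

For (2), choose $a,a'$ so that $z+a^3d+(a')^3d^\perp$ is close in $L^4$ to the drift of Lemma \ref{unst}, and therefore unstable. Then repeat the construction with Proposition \ref{replace}(2).
\end{proof}

\begin{rem}
The force depends on $\sigma$ and $R$ and is in general very large. We do not claim that $\bar y$ attracts all of $H$.
\end{rem}

\section{Persistence of stability and instability above the exponent $1/3$}

In this section the function spaces are complex. The main step is the following resolvent estimate.

\begin{prop}\label{key}
Let $1/3<\alpha<1$. There are $\delta_0,C>0$, depending only on $\Om$ and $\alpha$, with the following property. If $v\in D(A)$ and $\delta=\min(\|v\|,|v|_\alpha)\le\delta_0$, then $\lambda+L_v:V\to V'$ is invertible for $\re\lambda\ge0$, and
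\[
\|(\lambda+L_v)^{-1}g-(\lambda+A)^{-1}g\|\le C\delta\|g\|_{V'}.
\]
\end{prop}

\begin{proof}
Let $w\in V$, $g=(\lambda+L_v)w$ and $w_0=(\lambda+A)^{-1}g$. It suffices to prove that $\|w-w_0\|\le C\delta\|g\|_{V'}$. Indeed, this gives injectivity, and $\lambda+L_v$ is Fredholm of index zero.

\smallskip
\emph{The case $\delta=\|v\|$.} We use two facts about the Stokes problem in bounded $C^2$ domains. A right-hand side $\Div F$ with $F\in L^{4/3}$ gives a solution of $W^{1,4/3}$ norm at most $C\|F\|_{4/3}$ \cite[Theorem IV.6.1]{G}. The operator $A(\lambda+A)^{-1}$ is bounded on solenoidal $L^4$, uniformly for $\re\lambda\ge0$ \cite{FS}. Since $W^{1,4/3}\subset L^4$,
\[
\|w-w_0\|_4=\|A(\lambda+A)^{-1}A^{-1}K_vw\|_4\le C\|v\odot w\|_{4/3}\le C\delta\|w\|_4.
\]
As $\|w_0\|_4\le C\|g\|_{V'}$, the estimate follows for small $\delta$.

\smallskip
\emph{The case $\delta=|v|_\alpha$.} We may assume that $\alpha<1/2$. Write $v=\np\psi$ and extend all fields by zero. From now on, Sobolev norms are taken on $\R^2$.

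\emph{Step 1: preliminaries.} For $\varphi\in D(A^{s/2})$, $w\in V$ and $r>0$ we have
\begin{gather}
\|\varphi\|_{\dot H^s}\le C\|A^{s/2}\varphi\|\qquad(s=\tfrac23,\tfrac43),\label{d1}\\
\|w\|_{L^2(\{\dist(x,\Om^c)\le r\})}\le Cr^{1/3}\|w\|_{\dot H^{1/3}}.\label{d2}
\end{gather}
The first inequality follows by interpolating the inclusions of $H$, $V$, $D(A)$ in $L^2$, $H^1$, $H^2(\Om)$. For $s=4/3$ one also uses that extension by zero is bounded on $H^{1/3}(\Om)$, applied to $\nabla\varphi$. The second follows from the fractional Hardy inequality. See \cite[Section 1.4.4]{Gr} for both facts.

These inequalities are invariant under dilation of $\Om$. Let $\Lambda=(1+|\lambda|)^{1/2}$, and replace $\Om$, $w$, $\psi$, $g$, $\lambda$ by
\[
\Lambda\Om,\qquad w(\cdot/\Lambda),\qquad \psi(\cdot/\Lambda),\qquad \Lambda^{-2}g(\cdot/\Lambda),\qquad \lambda/\Lambda^2.
\]
This preserves the equation and $\|g\|_{V'}$, does not increase $\|\psi\|_{C^\alpha}$, and multiplies $\|w-w_0\|$ by $\Lambda\ge1$. After the change,
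\begin{equation}\label{d3}
|\lambda|\le1,\qquad |\lambda+s|\ge C^{-1}(1+s)\quad\text{for all eigenvalues $s$ of $A$}.
\end{equation}
We use the domain only through \eqref{d1}--\eqref{d3}, so no constant will depend on $\Lambda$.

Let $f=\sum_{j\ge-1}f_j$ be a Littlewood--Paley decomposition, and put
\[
f_{<j}=\sum_{i\le j-2}f_i,\qquad f\prec p=\sum_jf_{<j}p_j,\qquad f\circ p=\sum_{|i-j|\le1}f_ip_j.
\]
Then $fp=f\prec p+f\circ p+p\prec f$. Write $\cC^s=B^s_{\infty,\infty}$. We recall the standard estimates \cite[Section 2.8]{BCD}. The quantity $C\|f\|_{H^r}\|p\|_{\cC^s}$ bounds the $H^{r+s}$ norm of
\begin{equation}\label{para}
f\prec p\ \text{ if }r<0,\qquad p\prec f\ \text{ if }s<0,\qquad f\circ p\ \text{ if }r+s>0.
\end{equation}
Also, $\circ$ maps $\cC^s\times\cC^{s'}$ continuously to $\cC^{s+s'}$ when $s+s'>0$.

We need the following case of the commutator lemma of \cite{GIP}:
\begin{equation}\label{comm}
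\|(f\prec p)\circ q-f\,(p\circ q)\|\le C\|f\|_{H^{1/3}}\|p\|_{\cC^\alpha}\|q\|_{\cC^{\alpha-1}}.
\end{equation}
To check it, let $\omega_j$ be the kernel of the $j$-th block. Then $(f\prec p)_j-fp_j$ is a sum, over a bounded number of $l$ near $j$, of the terms
\[
\int\omega_j(x')\big(f_{<l}(x-x')-f(x)\big)p_l(x-x')\,dx'.
\]
Its $L^2$ norm is thus at most $C2^{-j(\alpha+1/3)}\|f\|_{H^{1/3}}\|p\|_{\cC^\alpha}$. Multiply by $q_i$ with $|i-j|\le1$ and sum. The series converges because $2\alpha>2/3$.

\emph{Step 2: the corrector.} Put $\chi=\Delta^{-1}(\psi-\psi_{-1})$ and $\xi=\np\chi$. Then
\[
\|\chi\|_{\cC^{2+\alpha}}+\|\xi\|_{\cC^{1+\alpha}}+\|v-\Delta\xi\|_\infty\le C\delta.
\]
Choose $\zeta_j\in C_c^\infty(\Om)$ equal to one where $\dist(x,\Om^c)\ge2^{-j}$, with $|\nabla^m\zeta_j|\le C_m2^{jm}$. Define
\[
c=\np\sum_j\zeta_j\,w_{<j}\cdot\nabla\chi_j.
\]
The series converges in $V$, because $\psi\in C^{1,1/2}(\R^2)$. Using superscripts for components and summing over repeated indices, we claim that
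\begin{equation}\label{c}
\|c-w^k\prec\pa_k\xi\|_{H^{2/3}}\le C\delta\|w\|_{H^{1/3}}.
\end{equation}
Indeed,
\[
c-w^k\prec\pa_k\xi=\np w^k\prec\pa_k\chi-\sum_j\np\big((1-\zeta_j)w_{<j}\cdot\nabla\chi_j\big).
\]
The first term is bounded in $H^{1/3+\alpha}\subset H^{2/3}$ by \eqref{para}. By \eqref{d2}, Bernstein's inequality and $\|w-w_{<j}\|\le C2^{-j/3}\|w\|_{H^{1/3}}$,
\[
\|\nabla^m((1-\zeta_j)w_{<j})\|\le C2^{j(m-1/3)}\|w\|_{H^{1/3}},\qquad m=0,1,2.
\]
So the $j$-th term of the sum has $H^m$ norm at most $C\delta2^{j(m-1/3-\alpha)}\|w\|_{H^{1/3}}$ for $m=0,1$. By interpolation, its $H^{2/3}$ norm is at most $C\delta2^{j(1/3-\alpha)}\|w\|_{H^{1/3}}$. These bounds are summable, which proves \eqref{c}.

Put $w^\flat=w-w^k\prec\pa_k\xi$ and $n=\|w\|_{H^{1/3}}+\|w^\flat\|_{H^{2/3}}$. By \eqref{para} and \eqref{c}, for small $\delta$,
\begin{equation}\label{n}
\|c\|_{H^{1/3}}\le C\delta\|w\|_{H^{1/3}},\qquad n\le C\|w-c\|_{H^{2/3}}.
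\end{equation}

\emph{Step 3: the cancellation.} We claim that
\begin{equation}\label{res}
\|-\Delta c+\Div(v\odot w)\|_{H^{-4/3}}\le C\delta n.
\end{equation}
By Step 2, we may replace $c$ by $w^k\prec\pa_k\xi$ and $v$ by $\Delta\xi$. We split $\Delta\xi\odot w$ into its three paraproduct parts.

Since $w$ and $\xi$ are solenoidal, the part in which $w$ has the lower frequency gives
\begin{multline*}
\pa_k(w^k\prec\Delta\xi^i+w^i\prec\Delta\xi^k)-\Delta(w^k\prec\pa_k\xi^i)\\
=\pa_kw^i\prec\Delta\xi^k-2\pa_lw^k\prec\pa_l\pa_k\xi^i-\Delta w^k\prec\pa_k\xi^i.
\end{multline*}
By \eqref{para}, this is $O(\delta n)$ in $H^{\alpha-5/3}\subset H^{-4/3}$.

It suffices to bound the other two parts in $H^{-1/3}$. The terms $\Delta\xi\prec w$ are $O(\delta n)$ in $H^{\alpha-2/3}\subset H^{-1/3}$. In the resonant part we substitute $w=w^l\prec\pa_l\xi+w^\flat$. The terms $w^\flat\circ\Delta\xi$ are $O(\delta n)$ in $H^{\alpha-1/3}$. By \eqref{comm}, what remains equals $w^lZ_l^{ik}$ up to $O(\delta^2n)$ in $L^2$, where
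\begin{equation}\label{null}
\begin{aligned}
Z_l^{ik}&=\pa_l\xi^k\circ\Delta\xi^i+\pa_l\xi^i\circ\Delta\xi^k\\
&=\pa_m\big(\pa_l\xi^k\circ\pa_m\xi^i+\pa_l\xi^i\circ\pa_m\xi^k\big)-\pa_l\big(\pa_m\xi^i\circ\pa_m\xi^k\big).
\end{aligned}
\end{equation}
The products in the first line lie outside the range of the standard estimates, since $2\alpha-1<0$. The second line, however, gives $\|Z\|_{\cC^{2\alpha-1}}\le C\delta^2$. As $2\alpha-1>-1/3$, the estimates \eqref{para} bound $w^lZ_l$ by $C\delta^2n$ in $H^{-1/3}$. This proves \eqref{res}.

\emph{Step 4: conclusion.} In $V'$ we have
\[
(\lambda+A)(w-c-w_0)=-\lambda c-(Ac+K_vw).
\]
By \eqref{d1}, \eqref{n} and \eqref{res}, the right-hand side has norm at most $C\delta n$ in the dual of $D((1+A)^{2/3})$. By \eqref{d3} and \eqref{d1},
\[
\|w-c-w_0\|_{H^{2/3}}\le C\|(1+A)^{1/3}(w-c-w_0)\|\le C\delta n.
\]
In the same way, $\|w_0\|_{H^{2/3}}\le C\|g\|_{V'}$. Now \eqref{n} gives $n\le C\|g\|_{V'}$ for small $\delta$. Therefore $\|w-w_0\|\le C\delta n\le C\delta\|g\|_{V'}$.
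\end{proof}

\begin{thm}\label{open}
Let $\mu>0$ and $1/3<\alpha<1$. If $z\in D(A)$ is stable (respectively, unstable), there is $\delta>0$ such that every $\bar y\in D(A)$ with
\[
|\bar y-z|_\alpha<\delta\qquad\text{or}\qquad\|\bar y-z\|<\delta
\]
is stable (respectively, unstable).
\end{thm}

\begin{proof}
Let $v_n\in D(A)$ with $\min(\|v_n\|,|v_n|_\alpha)\to0$. Since $z$ is bounded, $K_z$ is continuous from $H$ to $V'$. For $\re\lambda\ge0$ and large $n$, consider the operators on $H$
\[
S_n(\lambda)=I+(\lambda+L_{v_n})^{-1}K_z,\qquad S(\lambda)=I+(\lambda+A)^{-1}K_z.
\]
They are compact perturbations of the identity. They fail to be invertible exactly when $-\lambda$ is an eigenvalue of $L_{z+v_n}$, respectively of $L_z$. By Proposition \ref{key}, $S_n\to S$ in norm, uniformly on the closed half-plane.

If $z$ is stable, then $S$ is invertible on the half-plane and tends to $I$ at infinity. So $S^{-1}$ is uniformly bounded, and $S_n$ is invertible on the whole half-plane for large $n$. If $z$ is unstable, Lemma \ref{rouche} shows that $z+v_n$ is unstable for large $n$.
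\end{proof}

The state $0$ is stable, and unstable states exist by Theorem \ref{dense}. We thus obtain the threshold.

\begin{cor}\label{threshold}
Let $\mu>0$ and $0<\alpha<1$. The stable states are dense in $(D(A),|\cdot|_\alpha)$ if and only if $\alpha\le1/3$, and the same holds for the unstable states. Neither set is dense in $H$.
\end{cor}

\section{Consequences for the turnpike property}

Given a target $x^d\in H$ and a weight $\kappa>0$, we minimize
\[
J^T(u)=\frac12\int_0^T\|y(t)-x^d\|^2dt+\frac{\kappa T}2\|u\|^2
\]
over time-independent $u\in H$, subject to \eqref{ns}. The stationary problem is to minimize
\[
J(y)=\frac12\|y-x^d\|^2+\frac\kappa2\|\cF(y)\|^2,\qquad y\in D(A).
\]
These are the problems of \cite[Section 5]{Z}, with a general weight and without the constraint on $u$.

\begin{thm}\label{turnpike}
Let $\mu>0$.
\begin{enumerate}
\item Let $z\in D(A)$ and $\sigma,R>0$. There is a stable $\bar y$ with $|\bar y-z|_{1/3}<\sigma$ which has the following property. For every small $\kappa$ there is a target $x^d=\bar y+O(\kappa)$ in $H$ for which $\bar y$ is the unique minimizer of $J$. Moreover, for $\|y_0\|\le R$ and $T\ge1$, every minimizer $u^T$ of $J^T$ and its state $y^T$ satisfy
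\[
\int_0^T\|y^T(t)-\bar y\|^2dt+T\|u^T-\cF(\bar y)\|^2\le C,
\]
with $C$ independent of $T$ and $y_0$.
\item There are $x^d\in\cV$ and $c,C>0$ such that, for all $\kappa>0$,
\[
\inf J\le C\kappa,\qquad J(y)\ge c\quad\text{for every state $y$ that is not unstable}.
\]
In particular, all minimizers of $J$ are unstable when $\kappa$ is small.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), start from the state $y_1$ given by Theorem \ref{dense}(1). Since it is stable, $\cF:D(A)\to H$ is a local diffeomorphism at $y_1$. As $\cV$ is dense in $H$, there are states $\bar y$ arbitrarily close to $y_1$ in $D(A)$ with $\bar u=\cF(\bar y)\in\cV$. By Lemma \ref{robust}, we can fix one that satisfies $|\bar y-z|_{1/3}<\sigma$ and attracts $\{y_0-\bar y:\|y_0\|\le R\}$.

Let $\kappa\|\nabla\bar u\|_\infty\le1/4$, and put $x^d=\bar y+\kappa L_{\bar y}^*\bar u\in H$. We use a dissipativity argument, as in \cite{TZ}. For a solution of \eqref{ns}, the difference $w=y-\bar y$ satisfies $w_t+L_{\bar y}w+B(w)=u-\bar u$. Testing with $\kappa\bar u$ gives
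\begin{align*}
\frac12\|y-x^d\|^2+\frac\kappa2\|u\|^2-J(\bar y)&=\frac12\|w\|^2+\frac\kappa2\|u-\bar u\|^2+\kappa\langle B(w),\bar u\rangle+\kappa\frac d{dt}(w,\bar u)\\
&\ge\frac14\|w\|^2+\frac\kappa2\|u-\bar u\|^2+\kappa\frac d{dt}(w,\bar u).
\end{align*}
Applied to stationary solutions, this shows that $\bar y$ is the unique minimizer of $J$.

By exponential attraction, $J^T(u^T)\le J^T(\bar u)\le TJ(\bar y)+C$. Hence $u^T$ is bounded for $T\ge1$, and the energy inequality bounds $\|y^T(T)\|$. Integrating the displayed inequality over $(0,T)$ proves (1).

For (2), let $x^d\in\cV$ be unstable and take $\delta$ from Theorem \ref{open}. Every state that is not unstable has $J\ge\delta^2/2$, whereas $J(x^d)=\frac\kappa2\|\cF(x^d)\|^2$.
\end{proof}

\begin{rem}
By Corollary \ref{threshold}, the norm $|\cdot|_{1/3}$ in part (1) cannot be replaced by $|\cdot|_\alpha$ with $\alpha>1/3$, or by the $L^2$ norm. Part (2) concerns stationary states. It does not determine the limit of $u^T$ for a particular $y_0$, since a force adapted to $y_0$ may place it on the stable manifold of an unstable state.
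\end{rem}

\begin{thebibliography}{99}

\bibitem{AC}{\sc R. Allez and K. Chouk}. {\it The continuous Anderson Hamiltonian in dimension two}. arXiv:1511.02718, 2015.

\bibitem{BCD}{\sc H. Bahouri, J.-Y. Chemin, and R. Danchin}. {\it Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\bibitem{B}{\sc V. Barbu}. {\it Stabilization of Navier--Stokes Flows}. Springer, 2011.

\bibitem{CC}{\sc G. Cannizzaro and K. Chouk}. {\it Multidimensional SDEs with singular drift and universal construction of the polymer measure with white noise potential}. Ann. Probab., 46:1710--1763, 2018.

\bibitem{CMTZ}{\sc J. Cyranka, P. B. Mucha, E. S. Titi, and P. Zgliczy\'nski}. {\it Stabilizing the long-time behavior of the Navier--Stokes equations and damped Euler systems by fast oscillating forces}. arXiv:1601.04612, 2016.

\bibitem{DF}{\sc B. Dubrulle and U. Frisch}. {\it Eddy viscosity of parity-invariant flow}. Phys. Rev. A, 43:5355--5364, 1991.

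\bibitem{FS}{\sc R. Farwig and H. Sohr}. {\it Generalized resolvent estimates for the Stokes system in bounded and unbounded domains}. J. Math. Soc. Japan, 46:607--643, 1994.

\bibitem{FSS}{\sc U. Frisch, Z. S. She, and P. L. Sulem}. {\it Large-scale flow driven by the anisotropic kinetic alpha effect}. Physica D, 28:382--392, 1987.

\bibitem{G}{\sc G. P. Galdi}. {\it An Introduction to the Mathematical Theory of the Navier--Stokes Equations: Steady-State Problems}, second edition. Springer, 2011.

\bibitem{Gr}{\sc P. Grisvard}. {\it Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{GIP}{\sc M. Gubinelli, P. Imkeller, and N. Perkowski}. {\it Paracontrolled distributions and singular PDEs}. Forum Math. Pi, 3:e6, 2015.

\bibitem{HKS}{\sc M. Hinze, C. Kahle, and J. S. H. Simon}. {\it Long-time behavior of solutions to a fluid dynamic shape optimization problem via phase-field method}. arXiv:2601.13293, 2026.

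\bibitem{N}{\sc A. Novikov}. {\it Modulational stability of cellular flows}. Nonlinearity, 16:1607--1639, 2003.

\bibitem{PZ}{\sc A. Porretta and E. Zuazua}. {\it Remarks on long time versus steady state optimal control}. In Mathematical Paradigms of Climate Science, Springer, 2016.

\bibitem{T}{\sc R. Temam}. {\it Navier--Stokes Equations: Theory and Numerical Analysis}. American Mathematical Society, 2001.

\bibitem{TZ}{\sc E. Tr\'elat and C. Zhang}. {\it Integral and measure-turnpike properties for infinite-dimensional optimal control systems}. Math. Control Signals Systems, 30, 2018; arXiv:1705.02762.

\bibitem{Z}{\sc S. Zamorano}. {\it Turnpike property for two-dimensional Navier--Stokes equations}. J. Math. Fluid Mech., 20, 2018; arXiv:1601.04984.

\bibitem{ZP}{\sc V. V. Zhikov and S. E. Pastukhova}. {\it On operator estimates for some problems in homogenization theory}. Russ. J. Math. Phys., 12:515--524, 2005.

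\end{thebibliography}

\end{document}
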